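# NECESSARY AND SUFFICIENT EXCITATION FOR LINEAR REGRESSION UNDER ARBITRARY NOISE FROM A CONVEX SET

Claude

*Autonomous unpublished manuscript*

Abstract — **Linear regression is considered when the inputs are random with a known distribution and the noise vector is an arbitrary point of a known compact convex set, chosen independently of the inputs. For every input distribution and every such set with nonempty interior, two-sided finite-sample bounds are proved for the minimax error probability. They give a necessary and sufficient excitation condition for consistent estimation of a fixed number of parameters. For a stationary ergodic scalar input of finite variance and noise of bounded power, the condition fails exactly when the input has a line spectrum with summable amplitudes. For a random-phase multisine with rationally independent frequencies and noise of bounded amplitude, it fails exactly when the 2/3 powers of the amplitudes are summable. For i.i.d. symmetric sub-Gaussian input entries, the number of parameters that can be estimated with a given accuracy is the ground-state energy of a Schrödinger operator built from the noise set. This holds up to constant factors in that number and in the accuracy, uniformly over sets, sample sizes and dimensions. One convex stochastic program attains the bound. Given projections onto the noise set, its cost is polynomial in the sample size and in the ratio of the set's diameter to the accuracy.**

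Index Terms— **Linear regression, arbitrary noise, randomized algorithm, excitation, membership set, minimax estimation, Fisher information, ground-state energy.**

## I. Introduction

Random inputs can make an estimate converge even when the noise has no useful statistical properties. Granichin [1] develops this principle for optimization, regression and filtering. For regression he takes i.i.d. inputs, symmetric about a known mean, and obtains a mean-square error of order $1/n$. He notes that a process already present in the plant may serve as the trial perturbation. He also identifies the generation of suitable perturbations as the main practical difficulty.

This leads to two questions. Which random inputs are rich enough to overcome arbitrary noise? If the prior information about the noise is a set, as in the membership set approach, how much accuracy can randomization extract from it?

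We study both questions for compact convex noise sets. The first is answered for all input distributions, when the set has interior and the number of parameters is fixed. The second is answered, up to constant factors, for i.i.d. symmetric sub-Gaussian input entries in all dimensions. The noise is always of the "unknown deterministic" type. Unlike [1], we do not let it react to past inputs.

### A. Preview Example

Let $y_t=\varphi_t\theta+v_t$, where all that is known about the noise is $\sum_{t\le n}v_t^2\le n\sigma^2$. Take the input
$$\varphi_t=h(\omega t+\gamma),$$
where $h$ is a $2\pi$-periodic wave, $\omega/2\pi$ is irrational, and $\gamma$ is a uniform random phase. The enemy who chooses the noise knows everything except $\gamma$.

Under white noise, any nonzero wave permits consistent estimation. Under arbitrary noise, Theorem 2 shows that a square wave still does, whereas for a triangular wave no consistent estimate exists. The reason is that the Fourier coefficients of the second wave are absolutely summable and those of the first are not.

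### B. Earlier Works

Randomization against systematic errors goes back to Fisher [2]. Sufficient conditions for consistency under arbitrary noise appear in [1], [3], [4]. For white noise and a nonrandom input matrix $\Phi$, the classical condition is $\lambda_{\min}(\Phi^T\Phi)\to\infty$ [5]. Theorem 1 is its counterpart for arbitrary noise.

Optimal rates are known for particular noise classes. D'Orsi, Novikov and Steurer [6] treat noise with a given fraction of bounded coordinates; that class is not convex and is not covered here. The papers [7], [8] analyze specified convex programs under structured corruption. Neykov [9] finds the minimax rate for every bounded convex set of *signals* in Gaussian noise.

The principle of least Fisher information is Huber's [10], and its link with the Dirichlet eigenvalue problem is classical [11]. The resulting averaged Cramér–Rao bound can miss the true accuracy by any power of the dimension (Section VI).

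Several ideas in the proofs are borrowed:

- The peeling of sets is a convex analogue of peeling a graph to its dense core; compare the one-inclusion graphs of [12].
- Threefold convolution is used to control Fisher information in [13].
- Our loss function is a multi-dimensional discrete version of the taut string energy of [14]. We bound it by a Gaussian shift argument in the manner of [15], [16].
- The lower bound uses Gordon's escape phenomenon (see [21]) and a section–projection inequality of Rogers–Shephard type [17].
- Theorem 4 is in the spirit of the hardest hyperrectangle method [18].

### C. Contents of This Paper

Section II sets up the problem. Section III gives the excitation criterion, and Section IV makes it explicit for stationary inputs. Section V gives the dimension-free bounds and the convex algorithm for independent inputs. Section VI evaluates them in examples. All proofs are in the Appendix.

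## II. Problem Statement and Main Assumptions

Write the observations $y_t=\varphi_t^T\theta+v_t$, $t=1,\dots,n$, as
$$y=\Phi\theta+v,\qquad \Phi\in\mathbb R^{n\times d}. \tag{1}$$
Both $y$ and $\Phi$ are observed.

**(A.1)** The noise $v$ is a nonrandom point of a known nonempty compact convex set $K\subset\mathbb R^n$. The distribution of $\Phi$ is known and depends on neither $\theta$ nor $v$.

**(A.2)** The set $K$ has nonempty interior.

**(A.3)** The entries of $\Phi$ are i.i.d., symmetric, of unit variance, and $\mathrm P\{|\Phi_{11}|>s\}\le2e^{-s^2/2b^2}$ for all $s>0$.

Random noise independent of $\Phi$ reduces to (A.1) by conditioning. The minimax error probability is
$$P^*(\varepsilon)=\inf_{\hat\theta}\ \sup_{\theta\in\mathbb R^d,\ v\in K}\mathrm P\{|\hat\theta-\theta|\ge\varepsilon\},$$
where randomized estimates are allowed. A sequence of problems *admits consistent estimation* if $P_n^*(\varepsilon)\to0$ for every $\varepsilon>0$.

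We write $|\cdot|$ for the Euclidean norm, $B$ for the unit ball, and $D_L(x)$ for the distance from $x$ to $L$. The symbol $\|\cdot\|$ denotes an $L^2$ or operator norm, and $\partial_a=\langle a,\nabla\rangle$. The vector $g$ is standard Gaussian, and $\Delta$ is uniform on $\{\pm1\}^n$. Positive constants $c,C$ may change from line to line. They are absolute, except that under (A.3) they may depend on $b$.

## III. Inputs with an Arbitrary Distribution

Let $\mathcal J(K)$ be the set of Fisher information matrices of noise densities $\psi^2$ on $K$:
$$J=4\int\nabla\psi\,\nabla\psi^T dx,\qquad \psi\in H^1(\mathbb R^n),\quad\|\psi\|=1,\quad\psi=0\text{ outside }K.$$
Define the probability of poor excitation by
$$Q(\varepsilon)=\sup_{J\in\mathcal J(K)}\mathrm P\{\lambda_{\min}(\Phi^TJ\Phi)\le\varepsilon^{-2}\}.$$

Our estimate is a "deepest" point of the membership set. Fix $r>0$ and $\delta\in(0,1)$. For a compact convex $L$ and $v\in L$, put
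$$S_L(v)=\{u\in\mathbb R^d:\ |u|\le1,\ v+r\Phi u\in L\}.$$
Let $w_L(v)$ be the minimum of $1$ and the sum of the widths of $S_L(v)$ along the $d$ coordinate axes. Before seeing the data, form the sets
$$L_0=K,\qquad L_{j+1}=\{v\in L_j:\ \mathrm E\,w_{L_j}(v)\ge8\delta\}. \tag{2}$$
Suppose some $L_j$ is empty. For $x\in K$ let $j(x)=\max\{j:x\in L_j\}$, and take
$$\hat\theta\in\arg\max\{j(y-\Phi\theta'):\ y-\Phi\theta'\in K\}, \tag{3}$$
choosing the maximizer of least norm.

**Theorem 1.** *Let (A.1) and (A.2) hold.*

*(a) For every $\varepsilon>0$, $P^*(\varepsilon/2)\ge Q(\varepsilon)/4$.*

*(b) If $Q(\varepsilon)\le\delta$ and $r=Cd^2\delta^{-1}\ln(2d/\delta)\,\varepsilon$, then some $L_j$ is empty, and (3) satisfies $\mathrm P\{|\hat\theta-\theta|\ge r\}\le8\delta$ for all $\theta$ and all $v\in K$.*

*(c) For fixed $d$, a sequence of such problems $(\Phi_n,K_n)$ admits consistent estimation if and only if*
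$$\lambda_{\min}(\Phi_n^TJ_n\Phi_n)\to\infty\ \text{ in probability for every sequence }J_n\in\mathcal J(K_n). \tag{4}$$

Appendix B contains the proof.

*Remark 1.* The inputs may be dependent, discrete, nonstationary, uncentered or without moments. In every case, if consistency is impossible, then noise with a density of finite Fisher information already makes it impossible.

## IV. Stationary Inputs

Let $d=1$ and fix $\sigma>0$. The spectral measure $\mu$ of a stationary input is defined on $(-\pi,\pi]$ by $\mathrm E\varphi_0\varphi_t=\int e^{i\omega t}\mu(d\omega)$.

**Theorem 2.** *Let (A.1) hold.*

*(a) Let $\{\varphi_t\}_{t\in\mathbb Z}$ be strictly stationary and ergodic with $\mathrm E\varphi_0^2<\infty$, and let $K_n=\{v:|v|^2\le n\sigma^2\}$. Consistent estimation is possible if and only if $\mu$ has a nonzero continuous part or*
$$\sum_\omega\sqrt{\mu\{\omega\}}=\infty.$$

*(b) Let $\varphi_t=\sum_{k\ge1}c_k\cos(\omega_kt+\gamma_k)$, where $c_k>0$, $\sum c_k^2<\infty$, and the phases $\gamma_k$ are independent and uniform on $[0,2\pi)$. Let $2\pi,\omega_1,\omega_2,\dots$ be rationally independent, and let $K_n=[-\sigma,\sigma]^n$. Consistent estimation is possible if and only if*
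$$\sum_kc_k^{2/3}=\infty.$$

Appendix C proves the theorem and the next remark.

*Remark 2.* In case (b), suppose $\sum c_k<\infty=\sum c_k^{2/3}$, for instance $c_k=k^{-3/2}$. Then (3), with suitable $r_n,\delta_n\to0$, converges in mean square uniformly over the noise. No estimate affine in $y$ does so. The regression algorithms of [1] are affine in $y$, so they cannot exploit such inputs.

## V. Rate of Convergence for Independent Inputs

Theorem 1 loses a power of $d$. Under (A.3) this loss can be removed. Define
$$\mathcal E(K)=\min_{\|\psi\|=1}\int_{\mathbb R^n}\big(|\nabla\psi|^2+D_K^2\,\psi^2\big)\,dx. \tag{5}$$
This is the ground-state energy of a quantum particle that moves freely in $K$ and is pulled back harmonically outside $K$.

The algorithm uses simulated Bernoulli perturbations. For a target accuracy $\varepsilon$, put
$$a=\tfrac12\max(3,\mathrm E\Phi_{11}^4)^{-1/2},\qquad K'=K/(a\varepsilon),\qquad N=\lceil Cn\ln(2n+\operatorname{diam}K')\rceil.$$
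Let $\Delta_1,\Delta_2,\dots$ be independent copies of $\Delta$, and define
$$V_T(z)=\min_{x_0,\dots,x_T\in K'}\Big\{|z-x_0|^2+\sum_{t=1}^T|x_t-x_{t-1}-\Delta_t|^2\Big\},\qquad U(z)=\frac1N\sum_{T=0}^{N-1}\mathrm EV_T(z). \tag{6}$$
Thus $V_T(z)$ is the least effort needed to keep a random walk started at $z$ inside $K'$. The function $U$ is convex. The estimate solves the problem
$$U\big((y-\Phi\theta')/(a\varepsilon)\big)\to\min_{\theta'}. \tag{7}$$

**Theorem 3.** *Let (A.1) and (A.3) hold, and put $H=\mathcal E(K/\varepsilon)$. There are $c,C>0$, depending only on $b$, such that the following holds for all $n,d,K,\varepsilon$.*

*(a) If $H\ge Cd$, then any $\hat\theta$ that solves (7) to within $1$ in value satisfies*
$$\mathrm P\{|\hat\theta-\theta|\ge\varepsilon\}\le e^{-cH}\quad\text{for all }\theta\text{ and all }v\in K.$$
*Stochastic approximation finds an estimate with this guarantee. The number of real arithmetic operations and Euclidean projections onto $K$ is polynomial in $n$ and $\operatorname{diam}K/\varepsilon$.*

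*(b) If $H\le cd$, then $P^*(c\varepsilon)\ge1/5$.*

The proof occupies Appendices D–F.

*Remark 3.* Let $\varepsilon(k)=\inf\{\varepsilon:\mathcal E(K/\varepsilon)\ge k\}$. The optimal accuracy $\varepsilon^*=\inf\{\varepsilon:P^*(\varepsilon)<1/5\}$ satisfies
$$c\,\varepsilon(cd)\le\varepsilon^*\le\varepsilon(Cd).$$
Since $\mathcal E\le n$, the upper bound requires $n\ge Cd$.

*Remark 4.* Suppose $\Phi=G\Phi'$, where $G$ is a known invertible matrix and $\Phi'$ satisfies (A.3). Then the theorem applies with $G^{-1}K$ in place of $K$. This covers filtered inputs.

*Remark 5.* Lee [19] gives a quantum algorithm for the ground-state energy of a class of convex potentials. Algorithm (7) is classical and never computes the ground state.

## VI. Examples

**Theorem 4.** *Let a nonempty compact convex $K$ be invariant under changes of sign of the coordinates, and put $m=\min_{v\in K}\sum_t\min(1,\varepsilon^2/v_t^2)$. Then*
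$$m/64\le\mathcal E(K/\varepsilon)\le\pi^2m/4.$$

See Appendix G for the proof. In the examples, (A.3) holds and $d\le cn$.

*Bounded noise.* If $|v_t|\le\sigma$, then $m=n\min(1,\varepsilon^2/\sigma^2)$. This gives the familiar rate $\varepsilon^*\asymp\sigma\sqrt{d/n}$.

*Growing noise.* Let $|v_t|\le t^\alpha$ with $\alpha>1/2$. Then $m\asymp\varepsilon^2$ for $\varepsilon\le1$ and $m\asymp\varepsilon^{1/\alpha}$ for $1\le\varepsilon\le n^\alpha$. Hence $\varepsilon^*\asymp d^\alpha$, with constants depending also on $\alpha$. The averaged Cramér–Rao expression $(d/\inf_J\operatorname{Tr}J)^{1/2}$ is only of order $\sqrt d$.

*Drift with jumps.* Let $K=\{v:|v_1|+\sum|v_{t+1}-v_t|\le V\}$. It contains the cube of half-side $V/2n$. Its projection onto the orthonormal vectors $(e_{2t}-e_{2t-1})/\sqrt2$ lies in an $\ell_1$ ball of radius $V$.

Orthogonal projection cannot increase $\mathcal E$, as one sees by applying (5) on parallel slices. Theorem 4 therefore gives $\mathcal E(K/\varepsilon)\asymp n\min(1,n^2\varepsilon^2/V^2)$, and
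$$\varepsilon^*\asymp V\sqrt d\,n^{-3/2}.$$
For comparison, take $d=1$ and Bernoulli inputs. The correlation estimate $n^{-1}\sum\varphi_ty_t$ has root-mean-square error $Vn^{-1/2}$ at $v_t\equiv V$. The membership set has length at least $V/n$ at $v=0$. Algorithm (7) improves on both in order of magnitude.

## VII. Conclusion

For a fixed number of parameters and convex noise sets with interior, condition (4) decides whether a random input overcomes noise chosen independently of it. Under (A.3), the energy (5) determines how many parameters can be estimated, up to constants in this number and in the accuracy.

We have not optimized the constants or the factor in Theorem 1(b), and we make no efficiency claim for (3). Inputs generated by feedback and noise that reacts to past inputs are not treated.

## Appendix

### A. Standard Facts

Let $v$ have density $\psi^2$, with $\psi\in H^1$ and information matrix $J$. For a vector $a$ we have $a^TJa=4\|\partial_a\psi\|^2$.

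**(F1)** The total variation distance between $v$ and $v+a$ is at most $\|\psi(\cdot+a)-\psi\|\le\frac12(a^TJa)^{1/2}$.

**(F2)** For Lipschitz $h$, integration by parts gives $(\mathrm E\,\partial_ah(v))^2\le a^TJa\cdot\mathrm Eh(v)^2$.

**(F3)** If a measurable scalar function satisfies $x(v+sa)=x(v)+s$, then $\mathrm E|x(v)|\ge1/(4\|\partial_a\psi\|)$. Indeed, on each line parallel to $a$ we have $\max\psi^2\le\int|\psi\,\partial_a\psi|\,ds$. So the density of $x(v)$ is at most $\|\partial_a\psi\|$.

**(F4)** Let $\zeta$ be $g$ or $\Delta+\eta g$, $0\le\eta\le1$. For convex 1-Lipschitz $F$,
$$\mathrm P\{|F(\zeta)-\mathrm EF(\zeta)|\ge s\}\le Ce^{-cs^2}.$$
This combines Gaussian concentration and Talagrand's inequality [20].

**(F5)** Let $A$ be an $m\times n$ matrix with entries as in (A.3), and let $S$ be a nonempty set of unit vectors. Then [21, Theorem 9.1.1]
$$\mathrm E\sup_{\xi\in S}\big||A\xi|-\sqrt m\big|\le C\big(1+\mathrm E\sup_{\xi\in S}\langle g,\xi\rangle\big).$$

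**(F6)** If $F$ is convex with $M$-Lipschitz gradient, then
$$|\nabla F(z)-\nabla F(x)|^2\le2M\big[F(z)-F(x)-\langle\nabla F(x),z-x\rangle\big].$$

### B. Proof of Theorem 1

*(a)* Fix $J\in\mathcal J(K)$ and draw $v$ from the corresponding density. Condition on a matrix $\Phi$ with $\lambda_{\min}(\Phi^TJ\Phi)\le\varepsilon^{-2}$, and let $u$ be a corresponding unit eigenvector.

By (F1), the laws of $y$ under $\theta$ and $\theta+\varepsilon u$ are within $1/2$ in total variation. So the probabilities of an error of at least $\varepsilon/2$ at these two points sum to at least $1/2$. Their average over $\theta\in RB$ is therefore at least $1/4-o(1)$ as $R\to\infty$, uniformly in $u$. Averaging over $\Phi$ proves (a).

*(b)* We have
$$S_L(\lambda v+(1-\lambda)v')\supset\lambda S_L(v)+(1-\lambda)S_L(v').$$
Thus $w_L$ is concave. It is upper semicontinuous by compactness. So all the sets (2) are compact and convex.

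Suppose that some $L_j$ is empty, and put $L=L_{j(v)}$. Then $\mathrm Ew_L(v)<8\delta$, and $v+\Phi(\theta-\hat\theta)\in L$. If $|\hat\theta-\theta|\ge r$, convexity puts a unit vector in $S_L(v)$. Since also $0\in S_L(v)$, this gives $w_L(v)=1$. The probability of this event is less than $8\delta$.

It remains to exclude the case $L_\infty=\bigcap L_j\ne\emptyset$. The widths decrease to their limits, so $\mathrm Ew_{L_\infty}\ge8\delta$ on $L_\infty$. The set $L=(L_\infty+K)/2\subset K$ then has interior and satisfies
$$\mathrm Ew_L(v)\ge4\delta\quad\text{for all }v\in L. \tag{8}$$

*Step 1: a norm.* Let $v$ be uniform on $L$ and independent of $\Phi$. For $a\ne0$, let $\ell$ be the length of the interval $\{s:v+sa\in L\}$. Put
$$p(a)=\mathrm E\ell^{-1}=|a|\operatorname{vol}_{n-1}(L|a^\perp)/\operatorname{vol}L,$$
where $L|a^\perp$ is the orthogonal projection. By Cauchy's projection formula, $p$ is a norm.

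For $t\ge0$, the function $\mathrm P\{v+ta\in L\}=\mathrm E(1-t/\ell)_+$ is log-concave by the Brunn–Minkowski inequality. Its derivative at $0$ is $-p(a)$. Hence
$$1-p(a)\le\mathrm P\{v+a\in L\}\le e^{-p(a)}. \tag{9}$$

*Step 2: a smooth noise.* Take independent copies $v^1,v^2,v^3$ of $v$, and condition on their projections onto $a^\perp$. Their sum lies on a line parallel to $a$. Its density $f$ on this line is a convolution of uniform densities of lengths $\ell_1,\ell_2,\ell_3$, so $|f''|\le2/(\ell_1\ell_2\ell_3)$.

A nonnegative function satisfies $f'^2\le2f\sup|f''|$. Therefore
$$\int f'^2/f\le4(\ell_1+\ell_2+\ell_3)/(\ell_1\ell_2\ell_3).$$
The right side has mean $12p(a)^2$. Apply joint convexity of the squared Hellinger distance to small shifts along $a$. It shows that $(v^1+v^2+v^3)/3$ has an information matrix $J\in\mathcal J(K)$ with
$$a^TJa\le108\,p(a)^2\quad\text{for all }a.$$

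*Step 3: small sections.* With probability at least $1-\delta$ we have $\lambda_{\min}(\Phi^TJ\Phi)>\varepsilon^{-2}$. Fix such a $\Phi$. Then $p_*(u)=p(\Phi u)$ is a norm on $\mathbb R^d$, and $p_*(u)\ge|u|/(11\varepsilon)$.

Let $B_*$ be its unit ball and $b_1,\dots,b_d$ an Auerbach basis. Thus $p_*(b_i)=1$ and $\operatorname{conv}\{\pm b_i\}\supset B_*/d$. Put $S=\{u:v+\Phi u\in L\}$ and $t=\delta/(4d)$. By (9), except with probability $\delta/2$, the set $S$ contains all $\pm tb_i$, and so contains $(t/d)B_*$.

If such an $S$ also contains a point of $p_*$-norm $s$, it contains a $p_*$-ball of radius $t/(2d)$ centered on the sphere $\{p_*=s/2\}$. It then meets a fixed $t/(2d)$-net of that sphere. By (9), the probability of meeting the net is at most
$$(1+2sd/t)^de^{-s/2}.$$
This is at most $\delta/2$ for $s=Cd\ln(2d/\delta)$.

Outside these events, $S\subset11\varepsilon sB$, and so $w_L(v)\le22d\varepsilon s/r\le\delta$. Altogether $\mathrm Ew_L(v)\le3\delta$, contradicting (8).

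*(c)* Condition (4) is equivalent to $Q_n(\varepsilon)\to0$ for all $\varepsilon$. Apply (a) and (b). ∎

### C. Proof of Theorem 2

*(a) Sufficiency.* For each $\eta>0$ there is a real cosine polynomial $\chi$ such that
$$\int\chi\,d\mu=1,\qquad\max_\omega\chi(\omega)^2\mu\{\omega\}\le\eta.$$
To construct it when $\mu$ has a continuous part, normalize the indicator of the set of non-atoms. Otherwise normalize the function equal to $\mu\{\omega\}^{-1/2}$ on a large finite symmetric set of atoms and to zero elsewhere. In either case, approximate in $L^2(\mu)$ and normalize again.

Let $z_t$ be the input passed through the filter $\chi$. Its spectral measure is $\nu=\chi^2\mu$, and the matrices $R_n^z=(\mathrm Ez_sz_t)_{s,t\le n}$ satisfy
$$\limsup\|R_n^z\|/n\le\eta.$$
Indeed, finitely many atoms of $\nu$ contribute asymptotically orthogonal rank-one terms, each of norm at most $n\eta$. For the remainder $\nu'$, Wiener's theorem shows that the Frobenius norm divided by $n$ tends to $(\sum\nu'\{\omega\}^2)^{1/2}$. This can be made arbitrarily small.

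Apply (F2) with $h(v)=n^{-1}\sum z_tv_t$:
$$\varphi^TJ\varphi\cdot\mathrm E_vh^2\ge\Big(n^{-1}\sum z_t\varphi_t\Big)^2.$$
The right side tends to $1$ by the ergodic theorem. The mean of $\mathrm E_vh^2$ over the input is at most $\sigma^2\|R_n^z\|/n$, uniformly in $J$. Markov's inequality gives $\limsup Q_n(\varepsilon)\le2\sigma^2\eta/\varepsilon^2$. Since $\eta$ is arbitrary, (4) holds.

*Necessity.* Let $\mu$ be purely atomic with $A=\sum\sqrt{\mu\{\omega\}}<\infty$. Let $r_i$ be the eigenvalues of $R_n=\mathrm E\varphi\varphi^T$. We have $R_n=XX^*$, where the columns of $X$ have lengths $\sqrt{n\mu\{\omega\}}$. The triangle inequality for the nuclear norm gives $\sum\sqrt{r_i}\le A\sqrt n$.

In an eigenbasis of $R_n$, inscribe in $K_n$ the box with half-sides $a_i$, where
$$a_i^2\propto\sqrt{r_i}+n^{-1/2},\qquad\sum a_i^2=n\sigma^2.$$
The function $\psi\propto\prod\cos(\pi x_i/2a_i)$ on this box has $J=\operatorname{diag}(\pi^2/a_i^2)$. Hence $\mathrm E\varphi^TJ\varphi\le\pi^2(A+1)^2/\sigma^2$, and (4) fails.

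*(b) Necessity.* Let $S=\sum c_k^{2/3}<\infty$ and $b_k=\sigma c_k^{2/3}/(2S)$. Take
$$v_t=\sum_kb_k(\xi_k\cos\omega_kt+\xi_k'\sin\omega_kt),$$
where the $\xi_k,\xi_k'$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Then $|v_t|\le\sigma$.

Adding $\theta\varphi$ shifts $(\xi_k,\xi_k')$ by a vector of length $|\theta|c_k/b_k$. The squared Hellinger distance is subadditive over products. By (F1), the total variation distance between the laws at $0$ and at $\theta$ is at most $\pi|\theta|S^{3/2}/\sigma$ for all $n$. This excludes consistency.

*Sufficiency.* Fix $m$. Put $S_m=\sum_{k\le m}c_k^{2/3}$ and $f_k=(\cos\omega_kt)_{t\le n}$. By Kronecker's theorem, for large $n$ and all $x\in\mathbb R^m$,
$$\max_{t\le n}\Big|\sum_{k\le m}x_k\cos\omega_kt\Big|\ge\tfrac12\sum_{k\le m}|x_k|.$$
In each section of $K_n$ parallel to $\operatorname{span}(f_1,\dots,f_m)$, take the point of least norm as origin. The coordinates $x_k(v)$ in the basis $f_k$ then satisfy $\sum|x_k(v)|\le4\sigma$. For any $J\in\mathcal J(K_n)$, (F3) and Hölder's inequality give
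$$\Lambda:=\sum_{k\le m}c_k^2f_k^TJf_k\ge\sum_{k\le m}\frac{c_k^2}{4(\mathrm E|x_k|)^2}\ge\frac{S_m^3}{64\sigma^2}.$$

The characteristic function of $\cos\gamma_k$ is the Bessel function of order zero. Its modulus at $s$ is at most $(1+cs^2)^{-1/4}$. By independence of the phases,
$$\mathrm Ee^{-\varepsilon^2\varphi^TJ\varphi/2}=\mathrm Ee^{i\varepsilon\langle g,J^{1/2}\varphi\rangle}\le\mathrm E\Big(c\varepsilon^2\sum_{k\le m}c_k^2\langle g,J^{1/2}f_k\rangle^2\Big)^{-1/4}\le C(\varepsilon^2\Lambda)^{-1/4}.$$
The last step is Jensen's inequality: the sum is $\Lambda$ times a convex combination of squared standard normals. Hence $\limsup Q_n(\varepsilon)\le C(\varepsilon^2S_m^3/\sigma^2)^{-1/4}$. Let $m\to\infty$. ∎

*Proof of Remark 2.* Put $A=\sum c_k$. The error of (3) is at most $2\sigma/\max_{t\le n}|\varphi_t|$. By Kronecker's theorem this is bounded for large $n$, uniformly in the phases. So convergence in probability implies convergence in mean square.

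Now suppose that $w_0+w^Ty$, with coefficients depending on the inputs, converges in mean square uniformly in $v$ at $\theta=0$ and $\theta=1$. Then $\mathrm E(w^T\varphi)^2\to1$ and $\sup_v\mathrm E(w^Tv)^2\to0$.

Let $G$ be an independent centered Gaussian vector with covariance $\Sigma_{st}=A^{-1}\sum c_k\cos\omega_k(s-t)$. Take $v=\sigma\operatorname{sign}G$. Since $\operatorname{sign}G-\sqrt{2/\pi}\,G$ is uncorrelated with $G$, we have $\mathrm Evv^T\succeq(2\sigma^2/\pi)\Sigma$. The Cauchy–Schwarz inequality gives $(w^T\varphi)^2\le A^2w^T\Sigma w$. These two bounds contradict the two limits. ∎

### D. Auxiliary Results for Theorem 3

All sets here are nonempty, compact and convex, and all constants are absolute.

The energy is translation invariant and does not increase when the set grows. For a point it equals $n$. Rescaling test functions, and the inequality $D_K\le D_{K+\rho B}+\rho$, give
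$$s^{-2}\mathcal E(K)\le\mathcal E(sK)\le\mathcal E(K)\quad(s\ge1),\qquad\mathcal E(K)\le2\mathcal E(K+\rho B)+2\rho^2. \tag{10}$$

Let $\rho\ge2\sqrt{\mathcal E(K)}$. Multiply the ground state by $(1-D_K/\rho)_+$; the product has norm at least $1/2$. After normalization we obtain $f$ with
$$\|f\|=1,\qquad f=0\text{ outside }K+\rho B,\qquad\|\nabla f\|\le2\big(\sqrt{\mathcal E(K)}+1/\rho\big). \tag{11}$$

For a symmetric random vector $\zeta$, let $\mathcal T_{\zeta,A}$ be the self-adjoint operator $f\mapsto1_A\,\mathrm Ef(\cdot+\zeta)$ on $L^2(A)$. For $f$ of unit norm, Plancherel's theorem and Jensen's inequality give $\langle f,\mathrm Ef(\cdot+\eta g)\rangle\ge e^{-\eta^2\|\nabla f\|^2/2}$. So (11) implies, for $H\ge\max(1,\mathcal E(K))$,
$$\|\mathcal T_{\eta g,\,K+2\sqrt HB}\|\ge e^{-5\eta^2H}. \tag{12}$$

Call $L$ a *$(\zeta,r)$-core* if $\mathrm ED_L(v+\zeta)\le r$ for all $v\in L$.

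**Lemma 1.** *Let $\zeta$ be as in (F4) and $r>0$. Either $A$ contains a $(\zeta,r)$-core, or $\|\mathcal T_{\zeta,A}\|\le Ce^{-cr^2}$.*

*Proof.* Put $A_0=A$ and $A_{j+1}=\{v\in A_j:\mathrm ED_{A_j}(v+\zeta)\le r\}$. If none of these convex sets is empty, their intersection is a core, by monotone convergence.

Otherwise each $x\in A$ belongs to a last set $A_{j(x)}$. By (F4),
$$\mathrm P\{x+\zeta\in A_{j(x)}\}\le\beta:=Ce^{-cr^2}.$$
Let $f\ge0$ be supported in $A$. The symmetry $(x,\zeta)\mapsto(x+\zeta,-\zeta)$ and the Cauchy–Schwarz inequality give
$$\langle f,\mathcal T_{\zeta,A}f\rangle\le2\int_A\mathrm E\big[f(x)f(x+\zeta)1\{x+\zeta\in A_{j(x)}\}\big]dx\le2\sqrt\beta\,\|f\|^2.$$
Nonnegative functions suffice to compute the norm. ∎

**Lemma 2.** *A $(\Delta,r)$-core $L$ satisfies $\mathcal E(L)\le C(r^2+1)$.*

*Proof.* The function $F=D_L^2/2$ is convex, its gradient is 1-Lipschitz, and $|\nabla F|=D_L$. Let $Z$ have density proportional to $e^{-F}$, and put $M^2=\mathrm ED_L^2(Z)$. The square root of this density shows that $\mathcal E(L)\le5M^2/4$.

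Let $W$ be independent and uniform on $[-\frac12,\frac12]^n$. The function $\Gamma(s)=\mathrm E[F(Z+sW)-F(Z)]$ is convex and nonnegative, with $\Gamma(0)=0$. Put $\tau(w)=(\frac14-w^2)/2$, so that $0\le\tau(W_i)\le1/8$ and $\mathrm E\tau(W_i)=1/12$.

Integrate by parts, first in $W_i$ and then in $Z_i$:
$$\Gamma'(1)=\sum_i\mathrm E\,\tau(W_i)\,\partial_i^2F(Z+W)=\sum_i\mathrm E\,\tau(W_i)\,\partial_iF(Z+W)\,\partial_iF(Z).$$
By (F6), $\mathrm E|\nabla F(Z+W)-\nabla F(Z)|^2\le2\Gamma(1)\le\Gamma(2)$. Hence
$$\Gamma(2)\ge\Gamma'(1)\ge M^2/12-M\sqrt{\Gamma(2)}/8,$$
which implies $\Gamma(2)\ge M^2/25$.

On the other hand, $2W$ is a conditional mean of a copy of $\Delta$. Also $D_L(Z+\Delta)\le D_L(Z)+D_L(\bar Z+\Delta)$, where $\bar Z$ is the projection of $Z$ onto $L$. Jensen's inequality, the core property and (F4) give
$$\Gamma(2)\le Mr+(r^2+C)/2.$$
Thus $M\le C(r+1)$. ∎

By Jensen's inequality, a $(\Delta+\eta g,r)$-core is a $(\Delta,r)$-core. Lemmas 1 and 2 therefore give
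$$\|\mathcal T_{\Delta+\eta g,A}\|\le Ce^{-c\,\mathcal E(A)},\qquad0\le\eta\le1. \tag{13}$$

**Lemma 3.** *If $H\ge\max(1,\mathcal E(K))$, then $K$ contains a $(g,C\sqrt H)$-core.*

*Proof.* By (12) and Lemma 1, the set $K+2\sqrt HB$ contains such a core $L'$. The set $L=K\cap(L'+2\sqrt HB)$ is nonempty and within Hausdorff distance $2\sqrt H$ of $L'$. So it is a core with the parameter increased by $4\sqrt H$. ∎

**Lemma 4.** *If $H'=\mathcal E(K')\ge C$ and $N\ge Cn\ln(2n+\operatorname{diam}K')$, then $\mathrm EV_N(z)\ge c_0H'N$ for all $z$, with an absolute $c_0>0$.*

*Proof.* Assume $0\in K'$. Put $K_1=(K'+2\sqrt{H'}B)/8$ and $K_2=K'+K_1$. By (10), $\mathcal E(K_2)\ge H'/4$.

For $0<\eta\le1$, let $\mathcal T_1=\mathcal T_{\eta g,K_1}$ and $\mathcal T_2=\mathcal T_{\Delta+\eta g,K_2}$. By (12) and (13), there is an absolute $\kappa\in(0,1]$ such that
$$\|\mathcal T_1\|\ge e^{-320\eta^2H'},\qquad\|\mathcal T_2\|\le e^{-\kappa H'}.$$

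Let $G=(g_1,\dots,g_N)$ consist of independent standard Gaussian vectors. Define
$$\phi(G)=\operatorname{vol}\Big\{x:\ x+\eta\sum_{i\le t}g_i\in K_1,\ \ 0\le t\le N\Big\}.$$
The operator $\mathcal T_1$ is positive semidefinite, and its kernel lies between $0$ and $M=(2\pi\eta^2)^{-n/2}$. Therefore
$$\|\mathcal T_1\|^{N+1}\le\operatorname{Tr}\mathcal T_1^{N+1}\le M\langle1,\mathcal T_1^N1\rangle=M\,\mathrm E\phi(G).$$
For fixed $\beta\in\mathbb R^{nN}$ we have $\mathrm E\phi(G)=\mathrm E[\phi(G-\beta)e^{\langle G,\beta\rangle-|\beta|^2/2}]$. Since $\phi\le\operatorname{vol}K_1$, the Cauchy–Schwarz inequality yields
$$\mathrm E\phi(G-\beta)\ge e^{-|\beta|^2}(\mathrm E\phi(G))^2/\operatorname{vol}K_1.$$

Now fix $\Delta_1,\dots,\Delta_N$ and the optimal points $x_t$ in (6). Put $\beta_t=(x_t-x_{t-1}-\Delta_t)/\eta$, so that $|\beta|^2\le V_N(z)/\eta^2$. We have
$$x+\sum_{i\le t}(\Delta_i+\eta g_i)=x_t+\Big[x-x_0+\eta\sum_{i\le t}(g_i-\beta_i)\Big].$$
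So the starting points $x$ for which this walk stays in $K_2$ have volume at least $\phi(G-\beta)$. The mean of that volume over all $\Delta_i,g_i$ is $\langle1,\mathcal T_2^N1\rangle\le e^{-\kappa H'N}\operatorname{vol}K_2$.

Combine these bounds, apply Jensen's inequality over the $\Delta_i$, and take logarithms:
$$\mathrm EV_N(z)/\eta^2\ge\kappa H'N-640\eta^2H'(N+1)-\ln(M^2\operatorname{vol}K_1\operatorname{vol}K_2).$$
Choose $\eta^2=\kappa/2560$. Since $H'\le n$, the logarithm is at most $Cn\ln(2n+\operatorname{diam}K')$. The claim follows. ∎

### E. Proof of Theorem 3(a)

By (10), $H'=\mathcal E(K')\ge a^2H$. Put $v'=v/(a\varepsilon)\in K'$.

*Step 1: a Bernoulli step leaves the level set of $U$.* Each $V_T$ is a Moreau envelope. It is convex, and its gradient $2(z-x_0^*)$ is 2-Lipschitz, where $x_0^*$ is the optimal $x_0$. Moreover,
$$V_{T+1}(v')=\min_{x\in K'}\{|v'-x|^2+\tilde V_T(x+\Delta_1)\},$$
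where $\tilde V_T$ is built from $\Delta_2,\dots,\Delta_{T+1}$. Compare the minimum with the value at $x=v'$. Strong convexity gives
$$\tilde V_T(v'+\Delta_1)\ge V_{T+1}(v')+\tfrac14|\nabla V_{T+1}(v')|^2.$$
Take expectations and average over $T<N$. Use $V_0(v')=0$, $\nabla V_0(v')=0$, Jensen's inequality and Lemma 4. The result is
$$\Gamma:=\mathrm EU(v'+\Delta)-U(v')\ge c_0H'+\tfrac14|\nabla U(v')|^2. \tag{14}$$
By (F6), $\mathrm E|\nabla U(v'+\Delta)-\nabla U(v')|^2\le4\Gamma$. With (14), this gives $\mathrm E|\nabla U(v'+\Delta)|^2\le16\Gamma$.

Let $L=\{x:U(x)\le U(v')+1\}$. By convexity, $U(z)-U(v')-1\le|\nabla U(z)|D_L(z)$ for all $z$. Since $\Gamma\ge2$ for large $H$, we obtain $\mathrm ED_L^2(v'+\Delta)\ge\Gamma/64$. By (F4),
$$\mathrm P\{D_L(v'+\Delta)<c\sqrt H\}\le Ce^{-cH}. \tag{15}$$

*Step 2: all directions at once.* The scaled residual of $\hat\theta$ lies in $L$. If $|\hat\theta-\theta|\ge\varepsilon$, convexity gives a unit vector $u$ with
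$$v'+\Phi u/a\in L. \tag{16}$$
Fix an $a$-net of the unit sphere with at most $(3/a)^d$ points, and fix a point $w$ of the net.

Let $s_t=\operatorname{sign}\langle\varphi_t,w\rangle$, breaking ties by independent fair coins, and let $\tilde\varphi_t=s_t\varphi_t$. By symmetry, $s$ is distributed as $\Delta$ and is independent of the i.i.d. vectors $\tilde\varphi_t$. Their mean $m$ satisfies $|m|\le1$. Hölder's inequality gives
$$\langle m,w\rangle=\mathrm E|\langle\varphi_t,w\rangle|\ge(\mathrm E\langle\varphi_t,w\rangle^4)^{-1/2}\ge2a.$$

Suppose $D:=D_L(v'+s)\ge c\sqrt H$. Let $\xi$ be the unit vector pointing to $v'+s$ from its projection onto $L$. Then
$$\langle\xi,z-v'-s\rangle\le-D\quad\text{for all }z\in L. \tag{17}$$
In particular, $\langle\xi,s\rangle>0$. Put $\zeta=\sum_t\xi_ts_t(\tilde\varphi_t-m)$. For a unit vector $u$ with $|u-w|\le a$,
$$\langle\xi,\Phi u\rangle=\langle\xi,s\rangle\langle m,u\rangle+\langle\zeta,u\rangle\ge a\langle\xi,s\rangle-|\zeta|.$$
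Thus (16) and (17) force $|\zeta|\ge aD$.

Given $s$, every one-dimensional projection of $\zeta$ is centered and sub-Gaussian with constant $C$. A $1/2$-net shows that $|\zeta|\ge aD$ has conditional probability at most $2\cdot5^de^{-cH}$. Add (15) and sum over $w$. The error probability is at most $C^de^{-cH}$, which proves the bound when $H\ge Cd$.

*Step 3: computation.* Step 2 used only that the scaled residual lies in $L$. Put $R=1+\operatorname{diam}K'$, and let $\mathcal A$ be the affine space of scaled residuals. Project any point of $K'$ onto $\mathcal A$ to obtain $z_0$. Then $v'\in\mathcal A\cap(z_0+RB)$.

For $T$ uniform on $\{0,\dots,N-1\}$ and fresh $\Delta_t$, the vector $2(z-x_0^*)$ is an unbiased estimate of $\nabla U(z)$. On $\mathcal A\cap(z_0+RB)$ its norm is at most $6R$. Run $k$ projected stochastic gradient steps on this set with step size $k^{-1/2}$, and let $\bar z$ be the average iterate. The usual telescoping inequality and Azuma's inequality give
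$$U(\bar z)-U(v')\le CR^2\sqrt{n/k}$$
with probability at least $1-e^{-n}$.

The inner problem in (6) is a convex quadratic with $C$-Lipschitz gradient on $(K')^{T+1}$. Projected gradient descent solves it to within $\tau$ in $CNR^2/\tau$ steps. By strong convexity in $x_0$, the error in $x_0^*$ is then at most $\sqrt\tau$. This adds at most $CR\sqrt\tau$ to the bound above.

Take $k=\lceil CnR^4\rceil$ and $\tau=c/R^2$. Then $\bar z\in L$ with probability at least $1-e^{-n}$, and $\hat\theta$ is found from $\bar z$ by solving a linear system. Since $H\le n$, the additional failure probability is absorbed in $e^{-cH}$. ∎

### F. Proof of Theorem 3(b)

Rescale so that $\varepsilon=1$. First let $d\ge d_0$, where $d_0$ is a large constant depending on $b$. By Lemma 3, $K$ contains a $(g,r)$-core $L$ with $r=C\sqrt{\max(1,H)}\ge1$. By the choice of $d_0$ and $c$, the ratio $r/\sqrt d$ is as small as we need.

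Split $\Phi=(\Phi_1,\Phi_2)$ into $d_1=\lfloor d/2\rfloor$ and $d_2=d-d_1$ columns.

*Step 1: the second block can mask the first.* Fix $v\in L$ and $u_1\in\mathbb R^{d_1}$ with $|u_1|\le\alpha$, where $\alpha\le1$ is a small constant. Put $z=v+\Phi_1u_1$.

The coordinates $X_t$ of $\Phi_1u_1$ are independent, symmetric and sub-Gaussian with constant $C\alpha$. For small $\alpha$, integration of the tail bound gives $\mathrm E(X_t-s)_+\le\mathrm E(g_t/2-s)_+$ for all $s\ge0$. So $X_t$ is dominated by $g_t/2$ in the convex order. Replacing the coordinates one at a time, we get
$$\mathrm ED_L(z+g/2)\le\mathrm ED_L(v+g)\le r.$$
With probability at least $0.99$ over $\Phi_1$, therefore,
$$D_L(z)\le\mathrm E_gD_L(z+g/2)\le100r.$$

Suppose this holds and $z\notin L$. Let $h_L$ be the support function of $L$, and put
$$S=\{\xi:\ |\xi|=1,\ \langle\xi,z\rangle\ge h_L(\xi)\}.$$
For $\xi\in S$ we have $\langle\xi,g\rangle/2\le D_L(z+g/2)$. Hence $\mathrm E\sup_S\langle\xi,g\rangle\le200r$. By (F5), with probability at least $0.99$ over $\Phi_2$,
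$$\inf_{\xi\in S}|\Phi_2^T\xi|\ge\sqrt{d_2}-Cr\ge100r.$$

On this event, $z+\Phi_2u_2\in L$ for some $|u_2|\le1$. Otherwise a separating unit vector would satisfy $\langle\xi,z\rangle-h_L(\xi)>|\Phi_2^T\xi|$. It would belong to $S$ and give $D_L(z)>100r$.

Thus each $u_1$ can be completed, with probability at least $0.98$, to a vector $u$ with $|u|\le2$ and $v+\Phi u\in L$.

*Step 2: the posterior is spread out.* Draw $v$ uniformly from $L$, within its affine hull. Independently draw $\theta$ uniformly from a large ball $RB$. Given $(\Phi,y)$, the parameter is uniform on the convex set
$$\Theta=\{\theta'\in RB:\ y-\Phi\theta'\in L\},$$
again within its affine hull.

Let $\Theta_1$ be the projection of $\Theta$ onto the first $d_1$ coordinates. If $|\theta|\le R-2$, each completed $u$ gives a point $\theta-u\in\Theta$. By Step 1 and Markov's inequality, for large $R$,
$$\operatorname{vol}\Theta_1\ge\tfrac12\operatorname{vol}(\alpha B^{d_1})$$
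with probability at least $0.95$.

The posterior density of the first $d_1$ coordinates is at most $2^d/\operatorname{vol}\Theta_1$. To see this, let the largest fiber of $\Theta$ lie over $x^*$. Every fiber over $(x^*+\Theta_1)/2$ contains a half-size copy of it. So the density is at least $2^{-d_2}$ times its maximum on a set of volume $2^{-d_1}\operatorname{vol}\Theta_1$.

On the above event, any ball of radius $\alpha/32$ therefore has posterior mass at most $2^{d+1}32^{-d_1}\le1/2$. Hence $P^*(\alpha/32)\ge0.47$.

*Step 3: the case $d<d_0$.* Decrease $c$ so that $H\le1/256$. Let $Z$ have the squared ground state as its density, and put $z_0=\mathrm EZ$. For a unit vector $\xi$, (F3) gives
$$\frac1{8\sqrt H}\le\mathrm E\langle\xi,Z-z_0\rangle_+\le\big(h_K(\xi)-\langle\xi,z_0\rangle\big)_++\sqrt H.$$
It follows that $K\supset z_0+B$, and so $K+B\subset z_0+2(K-z_0)$.

Take $f$ from (11) with $\rho=1$ and contract it by a factor of two about $z_0$. This gives $J\in\mathcal J(K)$ with $\operatorname{Tr}J\le144$. Since $\mathrm E(\Phi^TJ\Phi)_{11}=\operatorname{Tr}J$, we have $Q(1/38)\ge0.9$. Theorem 1(a) yields $P^*(1/76)\ge1/5$. ∎

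### G. Proof of Theorem 4

Take $\varepsilon=1$. For $v\in K$, the box $\prod[-|v_t|,|v_t|]$ lies in $K$. In each coordinate use either a cosine, of energy $\pi^2/(4v_t^2)$, or a Gaussian, of energy at most $1$. The product of these functions gives the upper bound.

For the lower bound, let $Z$ have density $\psi^2$, where $\psi$ is the ground state. Let $\bar Z$ be the projection of $Z$ onto $K$. Put
$$a_t=\mathrm E|\bar Z_t|,\qquad b_t^2=\mathrm E(Z_t-\bar Z_t)^2.$$
Sign invariance and convexity give $(a_1,\dots,a_n)\in K$. By (F3),
$$\mathcal E(K)=\sum_t\big(\|\partial_t\psi\|^2+b_t^2\big)\ge\sum_t\Big(\frac1{16(a_t+b_t)^2}+b_t^2\Big).$$
The $t$-th term is at least $1/(64a_t^2)$ if $b_t\le a_t$, and at least $1/4$ otherwise. ∎
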